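# HOW OFTEN MUST ALLOCATION INDICES BE REVISED?

Claude

*Autonomous unpublished manuscript*

**Sharp thresholds for scheduled reviews in Bernoulli bandits**

This paper concerns Bernoulli bandits with an unknown horizon. Each treatment carries an index, and the index of an idle treatment may be altered only at scheduled reviews, held after $T_1<T_2<\dots$ trials. We find exactly which schedules permit optimal performance. With three or more treatments, the Lai–Robbins bound can be attained if and only if $T_{s+1}\le T_s^{2+o(1)}$. With two treatments, the condition is $T_{s+1}\le e^{o(T_s)}$. In either case, a maximum loss of order $T^{1/2}$ is possible if and only if $T_{s+1}=O(T_s)$. We also measure the cost of sparser schedules, and we find how many reviews are needed when each date may be chosen at the preceding review.

## 1. Introduction

**1.1. The allocation problem.** There are $k\ge2$ treatments, with unknown probabilities of success $p=(p_1,\dots,p_k)$, and one of them is used in each trial. Write $p^*=\max p_j$ and call $j$ *inferior* if $p_j<p^*$. Let $N_j(T)$ be the number of times $j$ is used in the first $T$ trials, and let $\hat p_j(n)$ be the proportion of successes in its first $n$ results. Following Bather (1985), we judge a rule by its expected successes lost (e.s.l.) and by their maximum:

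$$L(p,T)=\sum_j(p^*-p_j)E_pN_j(T),\qquad M(T)=\sup_{p\in[0,1]^k}L(p,T).$$

Bather looked for rules which keep a separate index for each treatment and do well without a knowledge of $T$. The index of Gittins (1979) has the attraction that it stays fixed while its treatment is idle, but it can abandon the best treatment for ever: see Brezzi and Lai (2000). Bather's remedy was to perturb every index afresh before every trial. Thompson sampling also redraws every index (Kaufmann, Korda and Munos (2012)), while confidence bound rules recompute them from the current time (Cappé et al. (2013)). When $T$ is known, such revisions are unnecessary: see Lai (1987) and Audibert and Bubeck (2009).

Gore and Kalyanakrishnan (2026) recently showed that, when $T$ is unknown, they cannot be dispensed with altogether. An index which depends only on its own treatment, and is recomputed only when that treatment is used, cannot give polylogarithmic loss in both the two-armed and the three-armed problem. Theirs is the closest earlier result. Our purpose is to find how much revision is needed.

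**1.2. Indices and reviews.** Reviews are held after $0=T_0<T_1<T_2<\dots$ trials, and trials $T_s+1,\dots,T_{s+1}$ form *period* $s$. At each review we choose, for every treatment $j$, a function $f_j$ from finite sequences of successes and failures into $[-\infty,\infty]$. The choice may use all previous results, together with an auxiliary random element drawn at the outset. Until the next review, the index of $j$ is the value of $f_j$ at the results obtained *on $j$ alone* since the period began. Each trial goes to the treatment with the largest index, ties being settled in favour of the smallest label.

From now on, a *rule* means a procedure of this kind. No symmetry, monotonicity or continuity is assumed. The schedule is *fixed* if the $T_s$ are given integers. It is *adaptive* if $T_{s+1}\le\infty$ is announced at time $T_s$, in the light of everything then known. Let $\nu(T)$ be the number of $s\ge1$ with $T_s\le T$.

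Batched designs, as in Perchet et al. (2016) and Gao et al. (2019), correspond to functions $f_j$ which count the new results but ignore their values. Another special case consists in restarting an index designed for a known horizon. Besson and Kaufmann (2018) found restart schedules which preserve square-root or logarithmic bounds up to a constant factor. Our lower bounds cover every way of using the reviews.

**1.3. Asymptotic efficiency.** Let

$$K(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad K_j=K(p_j,p^*).$$

A rule has *order* $\beta\ge1$ if $L(p,T)=O((\log T)^\beta)$ for every $p\in(0,1)^k$. Lai and Robbins (1985) proved that such a rule satisfies

$$P_p\{K_jN_j(T)\le u\log T\}\to0\qquad(u<1)\tag{1.1}$$

for all these $p$ and every inferior $j$. For $a\ge1$, we call a rule *$a$-efficient* if, for the same $p$ and $j$,

$$E_p\bigl(N_j(T)-aK_j^{-1}\log T\bigr)^+=o(\log T).\tag{1.2}$$

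When $a=1$ we simply say *efficient*. By (1.1), this is equivalent to the usual requirement that $L(p,T)/\log T\to\sum(p^*-p_j)/K_j$, the sum being over the inferior treatments.

THEOREM 1. *Let $k=2$ and let the schedule be fixed. If $\log T_{s+1}=o(T_s)$, there is an efficient rule. Otherwise there is no rule of order $\beta$, for any $\beta$.*

A third treatment changes the answer completely.

THEOREM 2. *Let $k\ge3$, let the schedule be fixed and put $\rho=\limsup\,(\log T_{s+1})/\log T_s$. Let $a\ge1$ and $\beta\ge1$.*

(a) *An $a$-efficient rule exists if and only if $\rho\le a+a^2$. In particular, an efficient rule exists if and only if $\rho\le2$.*

(b) *A rule of order $\beta$ exists if and only if $\log T_{s+1}=O((\log T_s)^{\beta^2})$.*

(c) *If (1.2) is weakened to $\limsup E_pN_j(T)/\log T\le a/K_j$, it is still necessary that $\rho\le2(a+a^2)$.*

The obvious response to infrequent reviews is to collect, soon after $T_s$, all the evidence needed to last until $T_{s+1}$. This inflates the inferior samples by a factor $\rho$. Part (a) shows that no inflation is needed up to $\rho=2$, and that the least factor in (1.2) is $\frac12\{(1+4\rho)^{1/2}-1\}$ thereafter.

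THEOREM 3. *Let $k\ge2$, let the schedule be fixed and put $R_s=\max_{0\le r<s}T_{r+1}/(k+T_r)$. There are absolute constants $c_1,c_2>0$ such that every rule satisfies*

$$\max_{1\le T\le T_s}\frac{M(T)}{(kT)^{1/2}}\ge c_1\{\log(2+R_s)\}^{1/2}$$

*whenever $T_s\ge k$, while a single rule satisfies the reverse inequality, with $c_2$ in place of $c_1$, for all $s\ge1$. Hence $M(T)=O(T^{1/2})$ is attainable if and only if $T_{s+1}=O(T_s)$.*

Let $\log^*T$ be the number of logarithms needed to reduce $T$ to at most 1.

THEOREM 4. *Allow adaptive schedules. In* (a) *and* (b)*, let $p\in(0,1)^k$ have a unique largest component.*

(a) *If $k=2$, every efficient rule has $E_p\nu(T)\ge(1-o(1))\log^*T$.*

(b) *If $k\ge3$, every $a$-efficient rule has $E_p\nu(T)\ge(1-o(1))\log\log T/\log(a+a^2)$.*

(c) *If $M(T)=O(T^{1/2})$, then $\liminf E_p\nu(T)/\log T>0$ at $p=(\frac12,\dots,\frac12)$.*

*Fixed schedules attain* (a) *and* (b) *asymptotically, and attain the order $\log T$ in* (c).

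Section 2 contains two lemmas. Sections 3 and 4 treat $k=2$ and $k\ge3$, giving first the necessary conditions and then a policy which meets them. Section 5 deals with the maximum e.s.l.

## 2. Ranks and evidence

**2.1. The order of future trials.** Fix a time $t$. The *history* consists of the auxiliary random element and the first $t$ trials. Let $A(t,T)$ be the event that no review falls strictly between $t$ and $T$. This is determined by the history, even for an adaptive schedule. Times which are not integers are rounded up.

Likelihood ratios between different values of $p$ are products of one factor for each result observed. Given the history, the unused results on the treatments form independent Bernoulli sequences $Y_1,\dots,Y_k$.

The history also determines the index $g_j(y_1,\dots,y_l)$ which $j$ would have after further results $y_1,\dots,y_l$, in the absence of a review. By a *stream* we mean an infinite sequence $y$ of zeros and ones, attached to some treatment $j$. Define the *rank* of $(y,n)$ to be

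$$\Bigl(\min_{0\le l<n}g_j(y_1,\dots,y_l),\ -j\Bigr).$$

For streams attached to different treatments, write $(y,n)\prec(y',n')$ if the first rank is lexicographically greater. Exactly one of the two possible relations holds, and there can be no cycles.

Running minima of indices are familiar from Weber (1992). The idea that one experiment dictates the order of trials in another is central to Gore and Kalyanakrishnan (2026). Here a review can distinguish between the experiments, so we must also account for the chance that it is misled.

LEMMA 1. (a) *Suppose that $A(t,T)$ occurs and $(Y_j,n)\prec(Y_i,n')$. If $i$ receives at least $n'$ of the trials $t+1,\dots,T$, then $j$ receives at least $n$ of them.*

(b) *Suppose that $p_j\le p_i-\delta$ for all $j\ne i$, where $\delta>0$. If $I$ is a set of treatments not containing $i$ and $T\ge t+n'+|I|n$, then*

$$\sum_{j\in I}P_p\{A(t,T),\ (Y_j,n)\prec(Y_i,n')\}\le\frac{L(p,T)}{\delta n}.\tag{2.1}$$

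*Proof.* (a) At one of its first $n'$ further trials, $i$ is chosen with its index equal to the minimum appearing in its rank. At that moment the pair formed by the index of $j$ and $-j$ is below the rank of $(Y_i,n')$, hence below that of $(Y_j,n)$. So $j$ has already had $n$ further trials.

(b) Suppose that $A(t,T)$ occurs and exactly $l$ members of $I$ satisfy the relation. If $i$ receives at least $n'$ further trials by time $T$, then (a) gives at least $ln$ inferior trials. If not, there are more than $|I|n\ge ln$ of them. Now take expectations. ∎

**2.2. Evidence against a treatment.** Put $K^+(x,q)=K(x,q)$ if $x<q$, and $K^+(x,q)=0$ otherwise. Define

$$D_j(n,q)=nK^+(\hat p_j(n),q),\qquad D_j(0,q)=0.$$

This measures the evidence that $p_j<q$, and it is non-decreasing in $q$.

LEMMA 2. (a) *If $0<q<p_j<1$ and $W=\sup_nD_j(n,q)$, then $Ee^{(1+\kappa)W}<\infty$ for some $\kappa>0$.*

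(b) *If $0<p_j<q<1$ and $S_j(q,x)$ is the number of $n\ge0$ with $D_j(n,q)\le x$, then $E\{S_j(q,x)-x/K(p_j,q)\}^+=o(x)$ as $x\to\infty$.*

*Proof.* (a) For $x<q$ we have $K(x,p_j)\ge K(x,q)+K(q,p_j)$ and $K(x,q)\le K(0,q)$. Choose $\kappa$ so that $\kappa K(0,q)\le\frac12K(q,p_j)$. Since $P\{\hat p_j(n)=x\}\le e^{-nK(x,p_j)}$,

$$Ee^{(1+\kappa)W}\le1+\sum_{n\ge1}(n+1)e^{-nK(q,p_j)/2}<\infty.$$

(b) For $p_j<r<q$,

$$S_j(q,x)\le1+x/K(r,q)+\#\{n\ge1:\hat p_j(n)>r\}.$$

The last term has finite mean, by Hoeffding's inequality. Let $x\to\infty$ and then $r\downarrow p_j$. ∎

## 3. Two-armed bandits

**3.1. A necessary condition.** The following lemma applies to both fixed and adaptive schedules.

LEMMA 3. *Let $k=2$ and suppose that a rule has order $\beta$. If $p\in(0,1)^2$, $p_1\ne p_2$ and $c>0$, then $P_pA(t,e^{ct})\to0$ as $t\to\infty$.*

*Proof.* We may suppose that $p_1>p_2$. Choose $p_1<x<y<z<1$ with $(1-y)/(1-p_1)\ge e^{-c/2}$. Put $b=-\log(1-z)$, $\theta=1/(8\beta)$ and

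$$T=\lceil e^{ct}\rceil,\qquad n_0=\lceil t^{1/2}\rceil,\qquad n_1=\lceil\exp t^{2\theta}\rceil,\qquad n=\lfloor T/3\rfloor.$$

Let $A=A(t,T)\cap\{N_2(t)\le t^\theta\}$. Since $P_p\{N_2(t)>t^\theta\}\to0$, it is enough to prove that $P_pA\to0$.

Under a new measure $P^*$, generate the history according to $p$, and generate four streams independently of it and of one another. Streams $U,U'$ are attached to treatment 1 and have success probabilities $p_1,y$. Streams $V,V'$ are attached to treatment 2 and have probabilities $p_2,x$. At least one of the events

$$E_1:(V,n_0)\prec(U,n_1),\qquad E_2:(U,n_1)\prec(V',n),$$

$$E_3:(V',n)\prec(U',n),\qquad E_4:(U',n)\prec(V,n_0)$$

must occur, for otherwise the reverse relations would form a cycle.

We compare these four events with real experiments having parameters $(p_1,p_2)$, $(p_1,x)$, $(y,x)$ and $(y,z)$, respectively. In each case the event puts the inferior treatment first, so (2.1) applies. Raising $p_1$ to $y$ multiplies the likelihood of a result by at least $e^{-c/2}$. Raising $p_2$ to $x$ or $z$ multiplies it by at least $e^{-b}$. These changes affect only the history and, for $E_4$, at most $n_0$ terms of $V$.

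Apply (2.1) at time $t+n_0+n_1$ for $E_1$, and at time $T$ for the other events. For large $t$ we obtain

$$P^*(A\cap E_1)=O(t^{2\theta\beta}/n_0),\qquad P^*(A\cap E_2)=O(e^{bt^\theta}t^\beta/n_1),$$

$$P^*(A\cap E_3)+P^*(A\cap E_4)=O\bigl(\exp\{\tfrac12ct+bt^\theta+bn_0\}\,t^\beta/n\bigr).$$

All these bounds tend to zero, and $P^*A=P_pA$. ∎

For a fixed schedule, take $t=T_s$. The lemma gives $T_{s+1}\le e^{cT_s}$ for all large $s$, whatever the value of $c>0$. This is the negative part of Theorem 1.

**3.2. An efficient rule.** We describe our policies by *scores*, the negatives of the indices, so that the smallest score is chosen. The comparison of $D_j$ with the logarithm of a leader's sample size is adapted from Honda and Takemura (2015). In our version the leader and its estimated probability are frozen throughout a period.

*Policy* (i). Alternate the treatments in period 0. At each later review, let the *leader* be a treatment with the larger sample, and let $m$ be its proportion of successes. During the period, the leader has score $\log n$ and the other treatment $j$ has score $D_j(n,m)$. In each case $n$ is the treatment's own current total number of results.

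Suppose that $\log T_{s+1}=o(T_s)$ and $0<p_2<q<p_1<1$. Call a period *misjudged* if its leader is 1 and $m<q$, or its leader is 2 and $m>q$. The leader has at least $T_s/2$ results. Hence, by Hoeffding's inequality summed over the sample sizes, period $s$ is misjudged with probability $O(e^{-\theta T_s})$ for some $\theta>0$. Since $\sum T_{s+1}e^{-\theta T_s}<\infty$, the total length $Z$ of the misjudged periods has finite mean.

Let $W=\sup_lD_1(l,q)$. Suppose that, by time $T$, treatment 2 is chosen with sample size $n$ in a period $s\ge1$ which is not misjudged. If it is the leader, then $\log n\le W$. If not, then $D_2(n,q)\le\log T$. Therefore

$$N_2(T)\le T_1+Z+e^W+S_2(q,\log T).$$

Apply Lemma 2 and let $q\uparrow p_1$. This gives (1.2) with $a=1$ and completes the proof of Theorem 1.

For Theorem 4(a), let $t_0=2$ and $t_{i+1}=\lceil e^{t_i/2}\rceil$. At least $\log^*T-O(1)$ of the intervals $(t_i,t_{i+1})$ lie below $T$. By Lemma 3, the probability that the $i$th contains a review tends to 1. Conversely, let $T_{s+1}=\lceil\exp T_s^{1/2}\rceil$ with $T_1$ large. Policy (i) is then efficient. The numbers $u_s=\frac14T_s^{1/2}$ satisfy $u_{s+1}\ge e^{u_s}$, so $\nu(T)\le\log^*T+O(1)$.

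## 4. Three or more arms

**4.1. Two misleading samples.** Here is the idea behind the exponent $a+a^2$. Suppose that treatment 1 leads at time $t$. An $a$-efficient rule has then overlooked a slightly better treatment 3 with probability about $t^{-a}$. If the merit of 3 emerges, it must therefore displace the leader before the latter has had much more than $t^a$ trials.

The indices of 1 and 2 cannot register this event, so treatment 2 is left with the sample appropriate to time $t^a$. If 2 is really the best, that sample is misleading with probability about $t^{-a^2}$. The double error lasts until the next review. The following lemma makes this precise, for fixed or adaptive schedules.

LEMMA 4. *Let $k\ge3$, suppose that a rule has order $\beta$, and let $p\in(0,1)^k$ have $p_1>p_j$ for all $j\ge2$. Let each of $x,y,v,z$ be a positive multiple of a positive power of $\log t$. Suppose that the ratios*

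$$(\log t)/v,\qquad x/v,\qquad v/z,\qquad(x+y)/z$$

*all have limits less than 1 as $t\to\infty$. Then*

$$P_p\{A(t,e^z),\ K_3N_3(t)\le x,\ K_2N_2(e^v)\le y\}\to0.\tag{4.1}$$

*Proof.* Choose $\eta>0$ so that $(1+\eta)x/v$ and $(1+\eta)(x+y)/z$ still have limits less than 1. Choose $p_1<q_3<q_2<1$ with $K(p_j,q_j)<(1+\eta)K_j$ for $j=2,3$. Obtain $p'$ from $p$ by changing $p_3$ to $q_3$, and $p''$ from $p'$ by changing $p_2$ to $q_2$. Put

$$T=\lceil e^z\rceil,\qquad n=\lfloor e^v/2\rfloor,\qquad m_2=\lfloor y/K_2\rfloor,\qquad m_3=\lfloor x/K_3\rfloor.$$

Regard the whole sequence of results on each treatment as generated in advance. Let $\Lambda_j$ be the likelihood ratio of $q_j$ to $p_j$ for the first $m_j$ results on $j$. Let $E$ be the event that $A(t,T)$ occurs and

$$N_2(t)\le m_2,\qquad N_3(t)\le m_3,\qquad(Y_1,n)\prec(Y_2,m_2+1-N_2(t)),\tag{4.2}$$

$$\Lambda_2\ge e^{-(1+\eta)y},\qquad\Lambda_3\ge e^{-(1+\eta)x}.\tag{4.3}$$

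For $j=2,3$, this event depends on the results on $j$ only through the first $m_j$.

Suppose that the probability in (4.1) exceeds $2\theta>0$ along a sequence $t\to\infty$. Under $p$, the probability of (4.3) tends to 1, by the law of large numbers. So does the probability that treatment 1 receives at least $n$ trials between $t$ and $e^v$, because $t=o(e^v)$ and the rule has order $\beta$. When this last event and the event in (4.1) both occur, Lemma 1(a) gives (4.2). Hence $P_pE\ge\theta$ eventually, and

$$P_{p'}E\ge\theta e^{-(1+\eta)x}.$$

On $E$, Lemma 1(a) shows that either $N_1(T)\ge n$ or $N_2(T)\le m_2$. Treatment 1 is inferior under $p'$, so

$$P_{p'}\{N_1(T)\ge n\}=O(z^\beta e^{-v})=o(e^{-(1+\eta)x}).$$

It follows that $E\cap\{N_2(T)\le m_2\}$ eventually has probability at least $\frac12\theta e^{-(1+\eta)x}$ under $p'$. This event also involves only the first $m_2$ results on treatment 2. A second change of measure gives

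$$P_{p''}\{N_2(T)\le m_2\}\ge\tfrac12\theta e^{-(1+\eta)(x+y)}.$$

But 2 is the unique best treatment under $p''$, so the left side is $O(z^\beta e^{-z})$. This contradicts the choice of $\eta$. ∎

We now deduce the lower bounds, writing $l=\log t$.

Suppose first that the rule is $a$-efficient and $\rho'>a+a^2$. For $b>a$ sufficiently close to $a$, the lemma applies with

$$x=bl,\qquad v=b^2l/a,\qquad y=bv,\qquad z=\rho'l.$$

By (1.2), the two inequalities in (4.1) hold with probability tending to 1. Hence

$$P_pA(t,t^{\rho'})\to0.\tag{4.4}$$

For a fixed schedule, this proves necessity in Theorem 2(a). For an adaptive schedule, apply (4.4) to the intervals defined by $t_{i+1}=\lceil t_i^{\rho'}\rceil$, $t_0=2$. Their number below $T$ is asymptotic to $\log\log T/\log\rho'$. Letting $\rho'\downarrow a+a^2$ gives the bound in Theorem 4(b).

Next, suppose only that the rule has order $\beta$. Take

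$$x=Bl^\beta,\qquad v=2x,\qquad y=Bv^\beta,\qquad z=2(x+y).$$

If $B\ge1$ is large, each inequality in (4.1) has probability at least $\frac23$. For a fixed schedule, $A(t,e^z)$ must therefore fail for all large $t$. Since $z=O(l^{\beta^2})$, this proves necessity in Theorem 2(b).

Finally, assume the hypothesis of Theorem 2(c), so that the rule has order 1. Let $0<\rho'<\rho$, and let $t$ run through those $T_s$ for which $T_{s+1}\ge T_s^{\rho'}$. Put $X=K_3N_3(t)/l$. For $1\le u<\rho'/(a+1)$, use the lemma with

$$x=ul,\qquad v=(u+\varepsilon)l,\qquad y=(\rho'-u-\varepsilon)l,\qquad z=\rho'l.$$

Apply Markov's inequality to $N_2(e^v)$ and let $\varepsilon\downarrow0$. This gives

$$\limsup P_p\{X\le u\}\le\frac{au}{\rho'-u}\le\frac{(a+1)u}{\rho'}.$$

For $u<1$ the same bound follows from (1.1). By Fatou's lemma,

$$a\ge\liminf E_pX\ge\int_0^{\rho'/(a+1)}\Bigl(1-\frac{(a+1)u}{\rho'}\Bigr)du=\frac{\rho'}{2(a+1)},$$

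which proves Theorem 2(c).

**4.2. A rule which delays the challenger.** To match these bounds, a treatment which appears to beat the leader must sometimes be made to wait. The leader's additional trials then bring about further tests of the remaining treatments.

Fix $a,\beta\ge1$, put $\phi(x)=ax^\beta$ and consider a fixed schedule with

$$\log T_{s+1}\le(1+o(1))\{\phi(\log T_s)+\phi(\phi(\log T_s))\}.\tag{4.5}$$

We are free to ignore reviews. After retaining one at time $t$, retain next the first at or after $2t$. Its predecessor in the original schedule lies in $[t,2t)$, so (4.5) is preserved. Thus we may assume that $T_{s+1}\ge2T_s$. Define

$$\lambda_s=\log T_{s+2},\qquad h_s=\lceil\lambda_s^3\rceil,\qquad\varepsilon_s=\lambda_s^{-1/2},\qquad w_s=\phi(\log(T_s/4)).$$

By (4.5), $h_s$ grows no faster than a power of $\log T_s$. After dropping finitely many reviews, we may therefore assume that $T_s\ge8kh_s$ for all $s\ge1$.

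*Policy* (ii). Use the treatments in rotation in period 0. The *leader* for period $s\ge1$ is a treatment used most often in period $s-1$. Let $m$ be its overall proportion of successes at time $T_s$.

Before each trial, classify every other treatment $j$ by its current total sample size $n$. It is *open* if $n<h_s$. If $n\ge h_s$, it is a *challenger* when $\hat p_j(n)>m+2\varepsilon_s$ and *dormant* otherwise.

Period $s$ is *cautious* if $s=1$ or if there was a challenger at some stage of period $s-1$. Otherwise it is *ordinary*. The scores are given in Table 1.

Table 1. Policy (ii): scores in period $s$

| | ordinary: $c=\phi(w_s)$ | cautious: $c=\phi(\log T_{s+1})$ |
|---|---|---|
| leader | $\phi(\log n)$ | $c$ |
| open | $D_j(n,m)$ | $D_j(n,m)$ |
| challenger | $c-\hat p_j(n)$ | $c-\hat p_j(n)$ |
| dormant | $\infty$ | $\infty$ |

Within a period each score changes only with its own treatment's results, as required. Dormant treatments are never used.

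LEMMA 5. *Under (4.5), policy* (ii) *satisfies*

$$E_p\{N_j(T)-\phi(\log T)/K_j\}^+=o(\phi(\log T))$$

*for every $p\in(0,1)^k$ and every inferior $j$.*

*Proof.* Suppose that $p_1=p^*$, other optimal treatments being allowed. Let $2\gamma$ be the least positive difference between the $p_i$. For $p_i>\min_jp_j$, put $W_i=\sup_nD_i(n,p_i-\gamma)$. These variables are independent, and Lemma 2(a) gives a common $\kappa>0$ with $Ee^{(1+\kappa)W_i}<\infty$.

Call a sequence *negligible* if it is $O((\log T_s)^{-r})$ for every $r$. Such a sequence is summable. By (4.5), it remains negligible if $s$ is shifted by one or if it is multiplied by $h_s$.

Let $G_s$ be the event that $|\hat p_i(n)-p_i|\le\varepsilon_s$ for all $i$ and all $n\ge h_s$. By Hoeffding's inequality, $P(G_s^c)=O(\lambda_se^{-2\lambda_s^2})$. Thus $T_{s+2}P(G_s^c)$ is negligible.

The leader $\ell$ begins period $s$ with at least $T_s/(2k)\ge h_s$ results, so $|m-p_\ell|\le\varepsilon_s$ on $G_s$. Once $2\varepsilon_s<\gamma$, the following statements hold on $G_s$ throughout period $s$.

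1. A treatment $i\ne\ell$ which is not open is a challenger if and only if $p_i>p_\ell$.
2. An open treatment $i$ with $p_i>p_\ell$ has score at most $W_i$.
3. An optimal challenger has a score below $c$ and below that of every inferior challenger.

Let $B_s$ be the event that the leader is inferior. Let $Z_s$ count the trials in period $s$ given to an inferior leader or an inferior challenger. We claim that $EZ_s$ is negligible. By statement 1, $Z_s=0$ on $G_s\setminus B_s$. Since $Z_s\le T_{s+1}$, we need only consider large $s$ and the event $G_{s-1}\cap G_s\cap B_s$.

Suppose first that the period is cautious. A trial counted by $Z_s$ has score at least $c-1$. By statements 1 and 3, it can occur only while treatment 1 is open, and then $W_1\ge c-1$. As $c\ge\log T_{s+1}$, the contribution to $EZ_s$ is $O(T_{s+1}^{-\kappa})$.

Suppose next that the period is ordinary. Period $s-1$ had no challenger and contained at least $T_s/2$ trials. All but at most $kh_{s-1}\le T_s/16$ of them went to its leader, which is therefore $\ell$. At its last trial in that period, $\ell$ already had at least $T_s/4$ results, so its score was at least $w_s$. By statement 1 for period $s-1$, every better treatment was then open. Statement 2 for that period now gives

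$$W_i\ge w_s\quad\text{whenever }p_i>p_\ell.\tag{4.6}$$

In particular $W_1\ge w_s\ge1$. During period $s$, the score of treatment 1 is thus at most $\max\{W_1,\phi(w_s)\}\le\phi(W_1)$. So the leader is used only while its sample size is at most $e^{W_1}$, and its contribution to $EZ_s$ is at most

$$E\bigl(e^{W_1};\,W_1\ge w_s\bigr)=O(e^{-\kappa w_s}).$$

An inferior challenger $i$ can be used only while treatment 1 is open, which requires $W_1\ge\phi(w_s)-1$. By statement 1 and (4.6), it also requires $W_i\ge w_s$. By independence, such trials contribute

$$O\bigl(T_{s+1}\exp[-(1+\kappa)\{w_s+\phi(w_s)\}]\bigr).$$

This is negligible by (4.5), and the claim is proved.

If $B_{s+1}$ occurs, an inferior treatment had at least $T_s/k>h_s$ trials in period $s$, so $Z_s\ge1$. Hence $P(B_{s+1})\le EZ_s$. Also, by statement 1, period $s+1$ can be cautious only on $B_s\cup G_s^c$.

Call period $s$ *regular* if it is ordinary and $G_s\setminus B_s$ occurs. We have shown that the probability of an irregular period is negligible. Period $s$ contains at most $kh_s+Z_s$ inferior trials. Consequently the total number of inferior trials in all irregular periods has finite mean.

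Finally, fix $q\in(p_j,p^*)$. In a regular period with $s$ large, $m\ge q$ and $j$ is used only while open. If it is chosen with sample size $n$ by time $T$, then $D_j(n,q)\le\phi(\log T)$. Therefore

$$N_j(T)\le S_j(q,\phi(\log T))+Z,$$

where $Z$ has finite mean and does not depend on $T$. Apply Lemma 2(b) and let $q\uparrow p^*$. ∎

When $\beta=1$, condition (4.5) says that $\rho\le a+a^2$, and the lemma gives an $a$-efficient rule. Under the condition of Theorem 2(b), (4.5) holds for sufficiently large $a$, and the rule has order $\beta$. This completes the proof of Theorem 2. The schedule $T_{s+1}=\lceil T_s^{a+a^2}\rceil$, $T_1=2$, attains the bound in Theorem 4(b).

## 5. Maximum losses

**5.1. A chain of close alternatives.** For the maximum e.s.l. we use a longer cycle, with probabilities too close together for the last review to separate them. The schedule may again be adaptive.

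LEMMA 6. *There is an absolute constant $C$ with the following property. Suppose that $g\ge1$, $T\ge(k+t)e^{Cg^2}$ and $M(T')\le g(kT')^{1/2}$ for all $T'\le T$. Then $P_pA(t,T)\le\frac12$ at $p=(\frac12,\dots,\frac12)$.*

*Proof.* Write $A=A(t,T)$. Let $B\ge1$ be an absolute constant to be chosen, and let $J$ be the least odd integer with $J\ge Bg^2$. Put

$$u=1+t/k,\qquad d=\tfrac18u^{-1/2},\qquad x_i=\tfrac12+d(1-2^{-i}),$$

$$n_0=\lceil Bg^2u\rceil,\qquad n_i=16^ikn_0\quad(1\le i\le J).$$

If $C$ is large in terms of $B$, then $3n_J\le T$.

Under $P^*$, generate the history according to $p$. Independently choose a uniformly distributed ordered pair $(\sigma,\sigma')$ of distinct treatments. Generate independent streams $U_0,\dots,U_J$ with success probabilities $x_0,\dots,x_J$. Attach those of even suffix to $\sigma$ and the others to $\sigma'$. Since there are no cycles, at least one of the following events occurs:

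$$E_i:(U_{i-1},n_{i-1})\prec(U_i,n_i)\quad(1\le i\le J),\qquad E_0:(U_J,n_J)\prec(U_0,n_0).$$

Let $P_i$ describe a real experiment in which the pair is drawn in the same way and all other treatments have probability $\frac12$. For $i\ge1$, the treatments carrying $U_{i-1}$ and $U_i$ have probabilities $x_{i-1}$ and $x_i$. For $i=0$, treatments $\sigma$ and $\sigma'$ have probabilities $\frac12+2d$ and $x_J$. In each experiment, the two streams in $E_i$ are identified with the unused results.

Apply (2.1) at time $3n_i$, with $\delta=d2^{-i}$. For $i\ge2$ use a single inferior treatment. For $i=1$ use all $k-1$ of them and average over $\sigma$, noting that $(k-1)n_0\ge n_1/32$. For $E_0$ use time $3n_J$ and $\delta=d$. With an absolute constant $C_1$, the results are

$$P_i(A\cap E_i)\le\frac{32\cdot2^ig}{d}\Bigl(\frac{3k}{n_i}\Bigr)^{1/2}\le C_1B^{-1/2}2^{-i}\qquad(i\ge1),$$

$$P_0(A\cap E_0)\le\frac gd\Bigl(\frac{3k}{n_J}\Bigr)^{1/2}\le C_1B^{-1/2}4^{-J}.$$

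Let $F=\{N_\sigma(t)+N_{\sigma'}(t)\le16u\}$. The sum has mean $2t/k$ under $P^*$, so $P^*F\ge\frac78$.

On the variables which determine $A\cap F\cap E_i$, the measures $P^*$ and $P_i$ differ only in the past results on $\sigma,\sigma'$ and, when $i=0$, the first $n_0$ terms of $U_0$. Under $P^*$ each of these has success probability $\frac12$ instead of some $x\in[\frac12,\frac12+2d]$. The corresponding factor in $\Lambda=dP^*/dP_i$ has conditional second moment, under $P_i$, equal to

$$\frac1{4x(1-x)}\le\frac1{1-16d^2}\le e^{1/(3u)}.$$

If $N$ is the number of these factors, successive conditioning shows that $\Lambda^2e^{-N/(3u)}$ has $P_i$-expectation at most 1. By the Cauchy–Schwarz inequality,

$$P^*(A\cap F\cap E_i)^2\le e^{16/3}P_i(A\cap E_i)\qquad(i\ge1).$$

For $i=0$ there is an extra factor $e^{n_0/(3u)}\le e^{Bg^2}$ on the right. Summing over $i$, we find an absolute constant $C_2$ such that

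$$P_pA\le\tfrac18+C_2B^{-1/4}\bigl(1+2^{-J}e^{Bg^2/2}\bigr)\le\tfrac18+2C_2B^{-1/4}.$$

It remains to choose $B$ large. ∎

We have $M(k)\ge(k-1)/2$, as is seen by giving probability 1 to a randomly chosen treatment and 0 to the others. So the maximum in Theorem 3, say $g_0$, is at least $\frac14$ when $T_s\ge k$. For a fixed schedule, $A(T_r,T_{r+1})$ is certain. Lemma 6 with $g=4g_0$ therefore gives $R_s\le e^{16Cg_0^2}$, which is the lower bound in Theorem 3.

If $M(T)=O(T^{1/2})$, the lemma supplies a geometric sequence of disjoint intervals, each containing a review with probability at least $\frac12$. This proves the bound in Theorem 4(c).

**5.2. A matching policy.** Here an existing index is enough: that of Audibert and Bubeck (2009), with the next review in place of the horizon. Compare also Degenne and Perchet (2016). Write

$$b(n,H)=2\{n^{-1}\log\max(1,H/n)\}^{1/2}.$$

*Policy* (iii). In period $r$, use the index $\hat p_j(n)+b(n,H_r)$, where $H_r=1+T_{r+1}/k$. An untried treatment has index $+\infty$.

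Lemma 9.3 of Lattimore and Szepesvári (2020) gives, for $H>1$ and $x>0$,

$$P\{\hat p_j(n)+b(n,H)\le p_j-x\text{ for some }n\ge1\}\le\frac{15}{Hx^2}.$$

Let $p_1=p^*$ and $X_r=\sup_{n\ge1}\{p_1-\hat p_1(n)-b(n,H_r)\}^+$. Integration gives $EX_r\le8H_r^{-1/2}$.

The bound in Theorem 3 is trivial for $T\le k$, so let $k<T\le T_s$. The first $k$ trials use each treatment once and cost at most $k$. If trial $t>k$ lies in period $r$ and uses $j$ with sample size $n$, then

$$p^*-p_j\le X_r+\{\hat p_j(n)-p_j\}+b(n,H_r).\tag{5.1}$$

We sum the three terms over $t\le T$. Since $H_r\ge t/k$, the first has total expectation at most $16(kT)^{1/2}$.

For the second, put $\theta=(k/T)^{1/2}$. Each pair $(j,n)$ occurs at most once, so the total expectation is at most

$$T\theta+k\int_\theta^\infty\sum_{n\ge1}e^{-2nx^2}dx\le\tfrac32(kT)^{1/2}.$$

For the third, $H_r\le H=(1+2R_s)T/k$. Since $b(x,H)$ is non-increasing in $x$, its integral is concave, and the total is at most

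$$k\int_0^{T/k}b(x,H)\,dx=2(kT)^{1/2}\int_0^1\Bigl\{\frac1y\log\frac{1+2R_s}{y}\Bigr\}^{1/2}dy.$$

This is bounded by an absolute multiple of $\{kT\log(2+R_s)\}^{1/2}$, which completes the proof of Theorem 3. The schedule $T_s=2^s$, $s\ge1$, attains the order in Theorem 4(c).

## 6. General remarks

The lower bounds apply to Gittins indices, however the priors and the discount factor are chosen at the reviews. They also apply to Bather's randomised indices and to Thompson sampling, if the random term of an idle treatment is redrawn only at reviews. In particular, the square-root growth of the maximum e.s.l. which Bather sought requires revisions at least as often as some geometric progression. Policy (iii) shows that this frequency is enough.

Policies (i) and (ii) are deterministic and take little from a review. Each treatment needs to know only whether it is the leader, the number $m$ and, in policy (ii), whether the period is cautious. The theorems show that pooling all the data, with arbitrary randomisation, cannot move the thresholds.

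Three questions are left open. For $k\ge3$ and $2<\rho<\infty$, we have the exact factor in the sense of (1.2), but only bounds when the mean sample sizes alone are constrained. The constants in Theorem 3 are not sharp. Finally, the date of each review has always been settled at the preceding one. If a surprising result could call a review immediately, the event $A(t,T)$ would no longer be determined at time $t$, and our lower bounds would not apply.

## References

[1] J.-Y. Audibert and S. Bubeck (2009), *Minimax policies for adversarial and stochastic bandits*, Proc. 22nd Conference on Learning Theory.

[2] J. A. Bather (1985), *Some problems in sequential analysis*, Sequential Methods in Statistics, Banach Center Publ. **16**, PWN, Warsaw.

[3] L. Besson and E. Kaufmann (2018), *What doubling tricks can and can't do for multi-armed bandits*, arXiv:1803.06971.

[4] M. Brezzi and T. L. Lai (2000), *Incomplete learning from endogenous data in dynamic allocation*, Econometrica **68**, 1511–1516.

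[5] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz (2013), *Kullback–Leibler upper confidence bounds for optimal sequential allocation*, Ann. Statist. **41**, 1516–1541.

[6] R. Degenne and V. Perchet (2016), *Anytime optimal algorithms in stochastic multi-armed bandits*, Proc. 33rd International Conference on Machine Learning.

[7] Z. Gao, Y. Han, Z. Ren and Z. Zhou (2019), *Batched multi-armed bandits problem*, Advances in Neural Information Processing Systems **32**.

[8] J. C. Gittins (1979), *Bandit processes and dynamic allocation indices*, J. Roy. Statist. Soc. Ser. B **41**, 148–177.

[9] A. Gore and S. Kalyanakrishnan (2026), *Local indices are not enough: synchrony and global information in bandit algorithms*, arXiv:2611.33056.

[10] J. Honda and A. Takemura (2015), *Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards*, J. Mach. Learn. Res. **16**, 3721–3756.

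[11] E. Kaufmann, N. Korda and R. Munos (2012), *Thompson sampling: an asymptotically optimal finite time analysis*, arXiv:1205.4217.

[12] T. L. Lai (1987), *Adaptive treatment allocation and the multi-armed bandit problem*, Ann. Statist. **15**, 1091–1114.

[13] T. L. Lai and H. Robbins (1985), *Asymptotically efficient adaptive allocation rules*, Adv. in Appl. Math. **6**, 4–22.

[14] T. Lattimore and C. Szepesvári (2020), *Bandit Algorithms*, Cambridge University Press.

[15] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016), *Batched bandit problems*, Ann. Statist. **44**, 660–681.

[16] R. Weber (1992), *On the Gittins index for multiarmed bandits*, Ann. Appl. Probab. **2**, 1024–1033.
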